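\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\calD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wone}{\ensuremath{\mathrm{W[1]}}}
\newcommand{\FPT}{\ensuremath{\mathrm{FPT}}}
\newcommand{\QNNT}{\textnormal{2-\textsc{QNNT}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\problembox}[3]{%
  \par\medskip\noindent
  \parbox{\linewidth}{\textsc{#1}\\[2pt]
    \textit{Instance:} #2\\[1pt]
    \textit{Question:} #3}%
  \par\medskip}

\title{Hardness of Binary Quantized Neural Network Training\\
  from a Reflected Adjacency Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

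\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Jiang, Gao, and Cai that training a network with
weights and biases in $\{0,1\}$ is \Wone-hard parameterized by the input
dimension $\alpha$ plus the output dimension $\omega$. Their proof imports the
hardness of arc-disjoint paths in acyclic digraphs and transfers it to layered
architectures through several graph transformations. We give a short proof of
the full theorem, including exact fitting, their chain of examples, and the
bias-free case, that assumes only the hardness of \textsc{Clique}. The
architecture is the adjacency matrix of a graph, reflected horizontally and
vertically and read as a directed grid. One cycle of four inequalities forces
disjoint paths in this grid to trace rectangles, and any two of the rectangles
cross at an entry that certifies an edge.
\end{abstract}

\section{Introduction}
\label{sec:intro}

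Why is it hard to train a binary network that has only a few inputs and
outputs? In the model of \citet{ganian2026}, a layered architecture is given,
and one must choose every weight and bias from $\{0,1\}$ so as to fit a list of
examples. The main theorem of \citet{jiang2026} says that this problem, \QNNT,
is \Wone-hard parameterized by $\alpha+\omega$, with or without biases, and
already for exactly fitting the identity map on one chain of inputs.

Their argument has two parts. The first is short: fitting the chain is the same
as joining the inputs to their outputs by vertex-disjoint paths. The second
shows that such paths are hard to find in a layered architecture. It starts
from the \Wone-hardness of arc-disjoint paths in directed acyclic graphs
(DAGs), attaches stubs to the terminals, passes to a line graph, and normalizes
the result in four steps. The reason for hardness stays inside the imported
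theorem, whose proofs use selector and verifier gadgets \citep{slivkins2010} or
pass through two tiling problems \citep{chitnis2023}. This suggests a question:
\begin{quote}
\itshape
Can a hard architecture be read off directly from a graph, with no gadgets and
no appeal to the hardness of a routing or tiling problem?
\end{quote}

We show that it can. We keep the first part of the argument, with its proof
(Lemma~\ref{lem:routing}), and replace both the second part and the theorem it
imports by one construction. Label the rows of a grid $1,\dots,n,n,\dots,1$ and
its columns $n,\dots,1,1,\dots,n$ by the vertices of a graph. Put two neurons
in a cell if its two labels are equal or adjacent, and one neuron otherwise.
Direct all arcs rightwards and downwards, so that the antidiagonals are the
layers. The cells with equal labels form a diamond, and each vertex corresponds
to a rectangle inscribed in it (Figure~\ref{fig:grid}). Disjoint paths turn out
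to select pairwise crossing rectangles, and hence a clique
(Theorem~\ref{thm:main}). Table~\ref{tab:routes} compares the proofs.

\begin{table}[t]
\caption{Routes from the search for a $q$-clique to disjoint paths in a layered
architecture. Each ends with Lemma~\ref{lem:routing}. The path count in the
second row is taken from \citet{akmal2024}.}
\label{tab:routes}
\smallskip
\centering
\small
\begin{tabular}{@{}p{0.26\linewidth}p{0.56\linewidth}l@{}}
\toprule
Proof & Intermediate stages & Paths\\
\midrule
\citet{slivkins2010}, then\newline \citet{jiang2026}
 & selector and verifier gadgets; stubs; line graph; normalization
 & $\Theta(q^2)$\\[3pt]
\citet{chitnis2023}, then\newline \citet{jiang2026}
 & \textsc{Grid Tiling}; \textsc{Grid Tiling} with $\le$; split grid; stubs;
   line graph; normalization
 & $8q$\\[3pt]
This paper & one grid, layered by its antidiagonals & $4q$\\
\bottomrule
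\end{tabular}
\end{table}

\paragraph{Related work.}
The theorem, the training set, and the equivalence between fitting and routing
are due to \citet{jiang2026}, and our proof of that equivalence is their
predecessor-tracing argument. \citet{slivkins2010} proved the hardness of
disjoint paths in DAGs with one selecting path per clique vertex and one
verifying path per pair, and \citet{akmal2024} lowered the number of paths to
$q+\lfloor q^2/4\rfloor$. The construction closest to ours is that of
\citet{chitnis2023}, who routes monotone paths through horizontal and vertical
bands of a directed grid and permits crossings only at chosen points. Such paths
can drift sideways, and his reduction accordingly starts from \textsc{Grid
Tiling} with $\le$, which tolerates drift. \citet{bentert2023} reduce from
\textsc{Multicolored Clique} with a row and a column for each vertex, but they
require \emph{shortest} paths, and this is what keeps the paths straight. We
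borrow the grid from these two works. Forcing equality by a cycle of
inequalities is also a known device: the hardness proof for \textsc{Grid
Tiling} with $\le$ uses it inside a gadget for each of $q^2$ tiles
(\citealp{marx2014}; \citealp[Theorem~14.30]{cygan2015}). Our contribution is
the reflected layout. It needs only one cycle per clique vertex, and it makes
these cycles cross one another, so that the same paths both select the vertices
and test the edges.

\section{Model and Preliminaries}
\label{sec:prelim}

Our notation follows \citet{jiang2026}. We write $[k]=\{1,\dots,k\}$, and all
paths are directed.

\paragraph{Architectures and networks.}
An \emph{architecture} is a DAG $G$ whose vertices, or \emph{neurons}, are
divided into layers $V_0,\dots,V_L$. Each arc leads from a layer to the next,
the sources are exactly the vertices of $V_0$, and the sinks share a layer. The
$\alpha$ sources are the \emph{inputs} and the $\omega$ sinks are the
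\emph{outputs}, each in a given order. A \emph{binary network} on $G$ assigns a
weight $w(uv)\in\{0,1\}$ to each arc and a bias $b(v)\in\{0,1\}$ to each
non-input neuron. Given $x\in\{0,1\}^\alpha$, the inputs take the coordinates
of $x$ as their activations, and the other activations are
\begin{equation}
\label{eq:activation}
a_v(x)=\ind\Bigl[\textstyle\sum_{uv\in E(G)}w(uv)\,a_u(x)\ge1+b(v)\Bigr].
\end{equation}
The network \emph{fits} an example $(x,y)\in\{0,1\}^\alpha\times\{0,1\}^\omega$
if its vector of output activations on $x$ is $y$.

\problembox{Binary Quantized Neural Network Training (\QNNT)}
{an architecture $G$, a multiset $\calD$ of examples, and an error bound $\ell\ge0$.}
{Does some binary network on $G$ fit all but at most $\ell$ of the examples?}

The \emph{bias-free} variant requires $b\equiv0$.

\paragraph{Parameterized complexity.}
\Wone-hardness is preserved by polynomial-time reductions in which the new
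parameter is bounded by a computable function of the old one
\citep{cygan2015}. We use one external result: \textsc{Clique}, the problem of
deciding whether a simple graph has $q$ pairwise adjacent vertices, is
\Wone-hard parameterized by $q$ \citep{downey1995}.

\section{Chain-Ordered Data: Fitting Finds a Clique}
\label{sec:proof}

\subsection{From Fitting to Routing}

Consider an architecture with inputs $s_0,\dots,s_k$ and outputs
$t_0,\dots,t_k$. A \emph{linkage} consists of pairwise vertex-disjoint paths
from $s_j$ to $t_j$, one for each $j\in[k]$. The pair $s_0,t_0$ plays no role
in our argument. We include it to obtain exactly the training set of
\citet{jiang2026}.

\begin{definition}[One-flip data set]
For $0\le j\le k$, let $\xi^{(j)}$ be the indicator vector of
$\{1,\dots,j\}$ as a subset of $\{0,\dots,k\}$. The set $\calD_k$ consists of
the $k+1$ examples $(\xi^{(j)},\xi^{(j)})$.
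\end{definition}

\begin{lemma}[Fitting and routing; \citealp{jiang2026}]
\label{lem:routing}
If a binary network on $G$ fits all of $\calD_k$, then $G$ has a linkage. If
$G$ has a linkage, then a bias-free network on $G$ fits all of $\calD_k$.
\end{lemma}

\begin{proof}
Fix a fitting network, and say that $v$ \emph{flips at} $j\in[k]$ if
$a_v(\xi^{(j-1)})\ne a_v(\xi^{(j)})$. The output $t_j$ flips at $j$. A
non-input neuron that flips at $j$ has an in-neighbor that does too, since its
activation is a function of theirs. Walking backwards from $t_j$ through such
neurons, we reach the only input that flips at $j$, namely $s_j$. The weights
in~\eqref{eq:activation} are nonnegative, so each $a_v$ is monotone and flips
at most once along the increasing chain. The $k$ paths are therefore disjoint.

Given a linkage, put weight $1$ on its arcs and set all other weights and all
biases to $0$. Each path then copies $x_j$ from $s_j$ to $t_j$. The sink $t_0$
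is on none of the paths and outputs $0$, as required.
\end{proof}

\subsection{W[1]-Hardness}

We start from the usual colored form of \textsc{Clique}.

\problembox{Multicolored Clique}
{a graph $H$ on $[n]$ and a partition of $[n]$ into nonempty intervals
 $U_1,\dots,U_q$, the \emph{color classes}, each independent in $H$.}
{Does $H$ have a clique with one vertex of each color?}

This problem is \Wone-hard parameterized by $q$. Indeed, given a
\textsc{Clique} instance, take $q$ copies of its vertex set as the classes,
number them class by class, and join vertices of different classes when their
originals are adjacent.

\begin{theorem}[Main hardness theorem; \citealp{jiang2026}]
\label{thm:main}
For each of the parameters $\alpha+\omega$ and $\omega$, both \QNNT{} and its
bias-free variant are \Wone-hard, already when $\ell=0$, $\calD=\calD_k$, and
$|\calD|=\alpha=\omega=k+1$. In particular, an algorithm that solves either
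problem on instances $I$ in time $f(\alpha+\omega)\cdot|I|^{O(1)}$, with $f$
computable, would imply $\FPT=\Wone$.
\end{theorem}

Given $H$ and $U_1,\dots,U_q$, we set $k=4q$ and build an architecture $G$.

\medskip
\emph{Grid.} Take the cells $(r,c)\in[2n]\times[2n]$, with rows $r$ numbered
from the top and columns $c$ from the left. A \emph{line} is a row or a column.
Each vertex $v\in[n]$ is the \emph{label} of four lines:
\[
\text{top row }v,\qquad
\text{bottom row }2n+1-v,\qquad
\text{left column }n+1-v,\qquad
\text{right column }n+v.
\]
Every line gets exactly one label. A cell is \emph{doubled} if the labels of
its row and column are equal or adjacent in $H$. Put two neurons in each
doubled cell and one in every other cell. Add arcs from each neuron to all
neurons in the cell immediately to its right and in the cell immediately below.

\smallskip
\emph{Terminals.} The top rows of the vertices in $U_i$ are consecutive; call
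them the \emph{top band} of color $i$. Define its bottom, left, and right bands
in the same way, and number all the bands $1,\dots,k$. For each line of band
$j$, add arcs from a new vertex $s_j$ to the neurons in the first cell of the
line, and from the neurons in its last cell to a new vertex $t_j$; the lines of
a band share these two terminals. Add an isolated arc $s_0t_0$.

\smallskip
\emph{Layers.} Put the $s_j$ in layer $0$, the neurons of cell $(r,c)$ in layer
$r+c-1$, and the $t_j$ in layer $4n$. Grid arcs already join consecutive
layers. Subdivide each arc at a terminal once for every layer that it skips.
Every row belongs to a band, so no grid neuron is a source or a sink. Thus $G$
is an architecture with inputs $s_0,\dots,s_k$ and outputs $t_0,\dots,t_k$.
Only $O(n)$ arcs are subdivided, so $G$ has $O(n^2)$ neurons and arcs.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.66cm,y=-0.66cm,>=Stealth,font=\small]
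\foreach \ro/\co in {1/4,1/5,2/3,2/6,3/2,3/7,4/1,4/8,5/1,5/8,6/2,6/7,7/3,7/6,8/4,8/5}
  {\fill[black!38] (\co-0.5,\ro-0.5) rectangle (\co+0.5,\ro+0.5);}
\foreach \ro/\co in {2/1,2/8,7/1,7/8,4/3,4/6,5/3,5/6}
  {\fill[black!13] (\co-0.5,\ro-0.5) rectangle (\co+0.5,\ro+0.5);}
\foreach \gl in {0,...,8}
  {\draw[black!25] (0.5,\gl+0.5)--(8.5,\gl+0.5);
   \draw[black!25] (\gl+0.5,0.5)--(\gl+0.5,8.5);}
\foreach \ro/\lb in {1/1,2/2,3/3,4/4,5/4,6/3,7/2,8/1}
  {\node at (-0.35,\ro) {$\lb$};}
\foreach \co/\lb in {1/4,2/3,3/2,4/1,5/1,6/2,7/3,8/4}
  {\node at (\co,-0.35) {$\lb$};}
\foreach \ro in {2,4,5,7} {\draw[->] (0.1,\ro)--(9.1,\ro);}
\foreach \co in {1,3,6,8} {\draw[->] (\co,0.1)--(\co,9.1);}
\draw[line width=1.8pt] (3,2) rectangle (6,7);
\draw[line width=1.8pt] (1,4) rectangle (8,5);
\end{tikzpicture}
\caption{The grid for $U_1=\{1,2\}$, $U_2=\{3,4\}$, and the single edge
$\{2,4\}$, with the labels in the margins. Doubled cells are dark when their
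labels are equal and light when they are adjacent. The arrows form a linkage.
The four paths of each color trace a rectangle with its corners on the diamond,
and the two rectangles cross in light cells.}
\label{fig:grid}
\end{figure}

\medskip
A path from $s_j$ to $t_j$, $j\in[k]$, crosses the grid from side to side by
unit steps rightwards and downwards. It enters and leaves in band $j$, and
neither coordinate ever decreases, so it stays in that band. We call it
\emph{horizontal} if the band consists of rows, and \emph{vertical} otherwise.

\begin{lemma}[Crossing]
\label{lem:cross}
In a linkage of $G$, any horizontal path $P$ and any vertical path $Q$ visit a
common cell, and every such cell is doubled.
\end{lemma}

\begin{proof}
Regard $P$ and $Q$ as sequences of cells, and prolong them indefinitely at both
ends, $P$ horizontally and $Q$ vertically. Each now has exactly one cell with
$r+c=h$ for every integer $h$. The row of this cell of $Q$ minus that of $P$
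changes by at most $1$ when $h$ increases by $1$, and it tends to $\pm\infty$
as $h\to\pm\infty$. So it vanishes for some $h$. The resulting common cell is
in the grid, because $P$ uses only rows in $[2n]$ and $Q$ only columns in
$[2n]$. Vertex-disjoint paths can share a cell only if it has two neurons.
\end{proof}

\begin{lemma}[Cliques and linkages]
\label{lem:clique}
$H$ has a multicolored clique if and only if $G$ has a linkage.
\end{lemma}

\begin{proof}
($\Rightarrow$) Each band contains exactly one line labeled by a clique vertex.
Route the path of the band straight along this line. A cell lies on at most one
chosen row and one chosen column. If it lies on both, its labels are equal or
adjacent, so the two paths can use different neurons there. Outside the grid,
each path uses only the subdivided arcs of its own terminals.

($\Leftarrow$) Fix a color $i$, and consider the paths of its top, right,
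bottom, and left bands. By Lemma~\ref{lem:cross}, each of the two horizontal
paths meets each of the two vertical paths in a doubled cell. Both labels of
such a cell lie in the independent set $U_i$, so they are equal. Hence there
are $u_1,u_2,u_3,u_4\in U_i$ and meeting cells
\begin{align*}
\mathrm{NW}&=(u_1,\ n+1-u_1), & \mathrm{NE}&=(u_2,\ n+u_2),\\
\mathrm{SW}&=(2n+1-u_4,\ n+1-u_4), & \mathrm{SE}&=(2n+1-u_3,\ n+u_3),
\end{align*}
one in each quadrant of the grid. Since coordinates never decrease along a
path, we obtain:
\begin{center}
\begin{tabular}{@{}lll@{}}
the top path visits NW before NE, & so their rows give & $u_1\le u_2$;\\
the right path visits NE before SE, & so their columns give & $u_2\le u_3$;\\
the bottom path visits SW before SE, & so their rows give & $u_3\le u_4$;\\
the left path visits NW before SW, & so their columns give & $u_4\le u_1$.
\end{tabular}
\end{center}
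Thus $u_1=u_2=u_3=u_4$; we \emph{select} this vertex of $U_i$. The two meeting
cells on each path now lie on a common line, so the path runs straight between
them.

Let $u<v$ be the vertices selected for two colors. The top path of the color of
$v$ covers row $v$ from column $n+1-v$ to column $n+v$. The right path of the
color of $u$ covers column $n+u$ from row $u$ to row $2n+1-u$. Both therefore
visit the cell $(v,n+u)$, which is doubled by Lemma~\ref{lem:cross}. Its labels
are the distinct vertices $v$ and $u$, so these are adjacent. The selected
vertices form a clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Map $(H,U_1,\dots,U_q)$ to $(G,\calD_{4q},0)$. This takes polynomial time and
gives $|\calD_{4q}|=\alpha=\omega=4q+1$. By Lemmas~\ref{lem:routing}
and~\ref{lem:clique}, a multicolored clique yields a bias-free network that
fits every example, and a network that fits every example, with any biases,
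yields a multicolored clique. The same map is thus a parameterized reduction to
both problems, under either parameter.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

Lemmas~\ref{lem:cross} and~\ref{lem:clique} concern only the digraph $G$, so
they also reprove the \Wone-hardness of vertex-disjoint paths in DAGs. The
reduction uses $4q$ paths and $O(n^2)$ vertices. For comparison,
\citet{akmal2024} count $8q$ paths and $O(n^4)$ vertices for the route through
grid tiling, while the selector-based reductions use $\Theta(q^2)$ paths but
only $O(n)$ vertices. We leave two questions.
\begin{enumerate}
\item \emph{Smaller instances.} Can one have $O(q)$ paths and $O(n)$ vertices
  at the same time?
\item \emph{Fixed dimensions.} \citet{jiang2026} ask whether training with
  biases on arbitrary data is in $\mathrm{XP}$ parameterized by
  $\alpha+\omega$. Our instances are chain-ordered, so their $\mathrm{XP}$
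  algorithm for such data applies, and the present proof does not bear on that
  question.
\end{enumerate}

\section*{AI Use Statement}
An AI system developed the reduction and wrote this paper. The proofs have not
been machine-checked, and none of them relies on a computation.

\section*{Impact Statement}
This work simplifies the proof of a known worst-case lower bound. We foresee no
direct societal effects.

\end{document}
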